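# Degrees of Freedom of the J Test with Partially Missing Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many degrees of freedom a missing value costs in a GMM test when nothing is assumed about why it is missing. We minimize the J statistic over all imputations. If the moments are linear in a bounded missing outcome, an imputation at an endpoint of its range costs nothing, and an interior imputation generically costs one degree of freedom. For nonlinear moments the cost is a leverage between zero and one. We derive the joint limit of the statistic and its random degrees of freedom along drifting sequences of distributions. The resulting chi-squared test needs no bootstrap and no tuning parameter, is valid uniformly over attrition mechanisms, and attains the local power envelope at smooth boundary points. The proof uses a continuous component in the complete cases, and we show that the test can fail without one.

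**Keywords:** endogenous attrition, degrees of freedom, partial identification, uniform inference

**JEL codes:** C12, C14, C23

## 1 Introduction

Attrition and nonresponse affect many of the samples to which the generalized method of moments is applied. With complete data, a parameter value is tested by comparing the J statistic with a chi-squared quantile that has one degree of freedom per moment (Hansen, 1982). When values are missing for unknown reasons, one can give the hypothesis the benefit of the doubt and choose them to make the statistic as small as possible. How many degrees of freedom does this choice use up?

We work in the framework of Franguridi and Moon (2025), where a parameter value is compatible with the data when a convex set of moment predictions contains zero. They test this condition with the bootstrap of Fang and Santos (2019). Their procedure needs a bandwidth, their theory assumes sharp minima of the support function, and size is controlled along local paths.

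We show that a count can replace the bootstrap. In a linear model with $d$ instruments and bounded missing outcomes, the rule is

$$\text{degrees of freedom}=d-\#\{\text{outcomes imputed strictly inside their range}\}.$$

We give the corresponding rule for any continuous moment function and prove that it is uniformly valid, whatever the shape of the set of moment predictions. Attrition may vanish at any rate, so the result covers the transition to point identification emphasized by Imbens and Manski (2004). With an adjustment in the case of one degree of freedom, the test is locally most powerful at smooth boundary points.

Worst-case analysis of missing data goes back to Manski (1989). Support function methods were developed by Beresteanu and Molinari (2008) and Beresteanu, Molchanov, and Molinari (2011). Uniform inference is available through the moment selection method of Andrews and Shi (2017), which Fankhauser and Peled (2026) apply to missing covariates. That method uses tuning sequences and simulation. Schennach (2014) profiles out latent variables and gives a conservative chi-squared bound.

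The closest work is on conditional chi-squared tests. Al Mohamad et al. (2020) and Cox and Shi (2023) use the rank of the active constraints as degrees of freedom for a known cone or polyhedron. Cox, Shi, and Shimizu (2025) allow estimated coefficients on nuisance parameters under a stable rank condition. The asymptotic theory in the last two papers fixes the numbers of inequalities and nuisance parameters. For known curved sets and Gaussian data, Taylor, Loftus, and Tibshirani (2016) use a related conditioning argument. Our calculations in the Gaussian limit adapt these ideas.

Our contribution is the passage to that limit, which faces three obstacles. The number of nuisance parameters can be of order $n$. The constraint set is estimated, and its faces can be much smaller than the estimation error. Finally, the variance of the moments is not identified. Convergence of the estimated set does not suffice to overcome these obstacles: Proposition 2 gives an example in which the set converges and the count is wrong.

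Section 2 defines the statistic, and Section 3 its degrees of freedom. Section 4 states the main results. Section 5 treats other kinds of data, Section 6 compares the test with the bootstrap, and Section 7 closes with open questions. The appendices contain the proofs.

## 2 Setup and the J statistic

We observe $n$ independent copies of $W=(S,Z_1',SZ_2')'$, where $S=1$ if $Z_2$ is recorded. Put $p=P(S=1)$. The vectors $Z_1,Z_2$ lie in known compact sets $\mathcal Z_1,\mathcal Z_2$. The model is $\mathbb E\phi(Z_1,Z_2,\theta)=0$, with $\phi\in\mathbb R^d$ continuous in the data. We test a given value of $\theta$ and suppress it in the notation. Let

$$K_i=\begin{cases}\{\phi_i\}=\{\phi(Z_{1i},Z_{2i})\},&S_i=1,\\ \operatorname{conv}\phi(Z_{1i},\mathcal Z_2),&S_i=0,\end{cases}\qquad f_i(u)=\max_{v\in K_i}u'v .$$

Write $\psi_C$ for the support function of a set $C$ and $\mathbb B$ for the unit ball. By Propositions 1 and 2 of Franguridi and Moon (2025), $\theta$ is in the identified set $\Theta_I$ if and only if $0\in N$, where $N$ is the compact convex set with $\psi_N(u)=\mathbb Ef(u)$. Each point of $N$ is the mean of a *selection*, that is, of a function $\xi(W)\in K$. The sample analog of $N$ is $\hat N=n^{-1}\sum_iK_i$.

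Fix constants $b,c>0$, and let $\mathcal P$ be the class of pairs $(P,\theta)$ satisfying the following.

**Assumption 1.**

(i) $K\subset b\mathbb B$ almost surely.

(ii) There is a random vector $V$ with $\mathbb EVV'\succeq cI$ such that, for all Borel sets $E$,
$$P(S=1,\ \phi\in E)\ge c\int_1^{1+c}\Pr(tV\in E)\,dt .$$

Part (ii) says that, for some fraction of the complete cases, the length of the moment vector varies continuously. It implies $\mathbb E[S\phi\phi']\succeq c^3I$ and places no restriction on the dropouts. It holds for small $c$ if the law of $\phi$ on $\{S=1\}$ has a density bounded below on a ball: take $V$ uniform on the concentric ball of half the radius.

**Example 1.** Let $\phi=A(Y-X'\theta)$, where the instruments $A$ and regressors $X$ are observed and $Y\in[0,1]$ may be missing. Suppose $\mathbb E[SAA']\succ0$ and, given $(A,X,S=1)$, the outcome has a density bounded below on some interval of fixed length. Then (ii) holds with $V=aA$, where $a(A,X)$ is a value of the residual that is bounded away from zero and from the ends of that interval. The instruments may be discrete.

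Define $M_n=n^{-1/2}\sum_iS_i\phi_i$, $\Omega_n=n^{-1}\sum_iS_i\phi_i\phi_i'$ and $\rho(t)=\{(1+t)_+^2-1\}/2$. Our statistic is

$$J_n=-2\min_{\lambda\in\mathbb R^d}F_n(\lambda),\qquad F_n(\lambda)=\lambda'M_n+\tfrac12\lambda'\Omega_n\lambda+\sum_{i:S_i=0}\rho\big(f_i(\lambda)/\sqrt n\big).$$

When $\Omega_n\succ0$, this is a strongly convex program in $d$ variables. At its solution $\hat\lambda$ there are *imputations* $\hat v_i\in\arg\max_{v\in K_i}\hat\lambda'v$ satisfying the first-order condition

$$M_n+\Omega_n\hat\lambda+n^{-1/2}\sum_{i:S_i=0}\big(1+\hat\lambda'\hat v_i/\sqrt n\big)_+\hat v_i=0. \tag{1}$$

If they are not unique, choose them by any Borel function of $(M_n,\Omega_n,\mathcal D_n)$, where $\mathcal D_n=(K_i)_{i:S_i=0}$. Put

$$\hat\Sigma=\Omega_n+n^{-1}\sum_{i:S_i=0}\hat v_i\hat v_i'.$$

## 3 Degrees of freedom

Let $\mathcal V$ be the span of all differences $v-\tilde v$ of two maximizers of $\hat\lambda'v$ over the same set $K_i$. These are the directions in which the imputations are free to move. Let $H=-\partial\hat\lambda/\partial M_n'$. In this derivative, and in statements about almost every $M_n$, we hold $(\Omega_n,\mathcal D_n)$ fixed.

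**Proposition 1** (imputations and leverage). *Suppose $\Omega_n\succ0$ and $b\|\hat\lambda\|<\sqrt n$.*

*(i) We have*
$$J_n=\hat\lambda'\hat\Sigma\hat\lambda=\min_{v_i\in K_i}\Big(\sum_{i=1}^nv_i\Big)'\Big(\sum_{i=1}^nv_iv_i'\Big)^{-1}\Big(\sum_{i=1}^nv_i\Big).$$

*(ii) $H$ exists for almost every $M_n$. When it exists, the eigenvalues $\ell_1\ge\dots\ge\ell_d$ of $H\hat\Sigma$ lie in $[0,1]$, and $\ell_1=1$ if $J_n>0$.*

*(iii) If every $K_i$ is a polytope, then for almost every $M_n$ the matrix $H\hat\Sigma$ is idempotent of rank $d-\dim\mathcal V$.*

*Proof.* See Appendix A.

Thus $J_n$ is the continuously updated statistic of Hansen, Heaton, and Yaron (1996), minimized over imputations. The function $F_n$ is its dual in the sense of Newey and Smith (2004).

If every $K_i$ is a polytope, we define the degrees of freedom by

$$R_n=d-\dim\mathcal V. \tag{2}$$

Otherwise we draw independent variables $\mathrm{Bernoulli}(\ell_j)$ and set

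$$R_n=\sum_{j=1}^d\mathrm{Bernoulli}(\ell_j). \tag{3}$$

By part (iii), definition (3) extends (2). Its mean $\operatorname{tr}(H\hat\Sigma)$ is a divergence of the kind used by Meyer and Woodroofe (2000). Section 5 shows how to avoid the random draw.

For completeness, set $J_n=R_n=0$ if $\Omega_n$ is singular. Set $R_n=d$ if $b\|\hat\lambda\|\ge\sqrt n$, or if (3) is needed and $H$ does not exist.

**Example 1** (continued). Here each $K_i$ is a segment. A missing outcome is imputed at 1 if $\hat\lambda'A_i>0$ and at 0 if $\hat\lambda'A_i<0$. Hence

$$R_n=d-\operatorname{rank}\{A_i:S_i=0,\ \hat\lambda'A_i=0\}.$$

Suppose $J_n>0$ and the dropouts' instrument vectors are in general position. Then, for almost every $M_n$, this rank is the number of outcomes imputed in $(0,1)$; see Appendix A.

**Example 2.** Franguridi and Moon (2025) simulate the model $\phi=(1,X)'(Y-\theta_0-\theta_1X)$ with $X\in[0,1]$ missing. The sets $K_i$ are now curved, and many more than $d$ imputations can be interior. Suppose each maximizer of $x\mapsto\hat\lambda'\phi$ is unique and nondegenerate, and let dots denote derivatives in $x$ there. Differentiating (1) gives

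$$d-\operatorname{tr}(H\hat\Sigma)=\sum_{i\text{ interior}}\frac{(1+\hat\lambda'\hat v_i/\sqrt n)\,\dot\phi_i'H\dot\phi_i}{\sqrt n\,|\hat\lambda'\ddot\phi_i|}.$$

Each interior imputation costs its leverage, which is less than one.

## 4 Inference

We say that a sequence $(P_n,\theta_n)\in\mathcal P$ has *local limit* $C$ if there are selections $\xi$ such that

$$\sqrt n\,\mathbb E_{P_n}\xi=O(1),\qquad \mathbb E_{P_n}\xi\xi'\to\Sigma,\qquad \sqrt n\,\Sigma^{-1/2}N_n\to C .$$

Sets converge in the Painlevé–Kuratowski sense, so $C$ is nonempty, closed and convex. By compactness, every sequence with $\sqrt n\operatorname{dist}(0,N_n)=O(1)$ has a subsequence with a local limit. Let $\Pi$ be the projection onto $C$, and let $G$ be standard normal in $\mathbb R^d$.

**Theorem 1** (joint limit). *If $(P_n,\theta_n)\in\mathcal P$ has local limit $C$, then $(J_n,R_n)\rightsquigarrow(J,R)$, where*

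$$J=\operatorname{dist}(G,C)^2,\qquad \mathbb E[s^R\mid G]=\det\big(D\Pi(G)+s\{I-D\Pi(G)\}\big).$$

*Proof.* See Appendix B.

**Corollary 1** (conditional chi-squared law). *If $0\in C$, then $J$ given $R=k$ is stochastically no larger than $\chi_k^2$. If $C$ is a cone, this conditional law is exactly $\chi^2_k$. The latter case includes every fixed $(P,\theta)\in\mathcal P$ with $\theta\in\Theta_I$.*

*Proof.* See Appendix C.

**Example 1** (continued). Suppose the number of dropouts is of order $\sqrt n$, their instruments are spherically distributed, and $\Sigma=I$. Then $C$ is a ball, of radius $r$ say. Given $J>0$, the limiting number of interior imputations is

$$d-R\sim\mathrm{Binomial}\Big(d-1,\ \frac{r}{r+\sqrt J}\Big).$$

The count remains random even given $G$. Although $C$ has no edges or vertices, those of $\hat N$ are selected with the frequencies that reproduce the curvature of $C$.

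Fix $\alpha\in(0,1/2)$. The basic test rejects when $J_n>\chi^2_{R_n,1-\alpha}$. At a fixed distribution with $0\in\partial N$, Corollary 1 gives it the limiting rejection probability $\alpha\Pr(G\notin C)\in[\alpha/2,\alpha]$.

Following Cox and Shi (2023), we spend the unused probability on the event $R_n=1$. For $J_n>0$, let $\tau_n$ be the supremum of all $t\ge0$ such that

$$n^{-1/2}\sum_{i:S_i=0}\{f_i(u)-u'\hat v_i\}\ge t\bigg\{\sqrt{u'\hat\Sigma u}-\frac{u'\hat\Sigma\hat\lambda}{\sqrt{\hat\lambda'\hat\Sigma\hat\lambda}}\bigg\}\quad\text{for all }u. \tag{4}$$

This is the radius, in standard errors, of the largest ball in $\hat N$ that touches the fitted moment vector. Put

$$\beta(\tau)=\sqrt{2/\pi}\int_0^\tau(1-s/\tau)^{d-1}e^{-s^2/2}\,ds,$$

which increases continuously from $\beta(0)=0$ to $\beta(\infty)=1$. The factor $(1-s/\tau)^{d-1}$ allows for curvature. Without it, one obtains the adjustment of Cox and Shi. The test proceeds as follows.

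1. Minimize $F_n$. If $J_n=0$, do not reject.
2. Compute $R_n$, and compute $\tau_n$ if $R_n=1$.
3. Reject if $J_n>q_{R_n}(\tau_n)$, where $q_1(\tau)=\chi^2_{1,\,1-\alpha-\alpha\beta(\tau)}$ and $q_k=\chi^2_{k,1-\alpha}$ for $k\ge2$.

**Theorem 2** (test validity, uniform). *We have*

$$\limsup_{n\to\infty}\ \sup_{(P,\theta)\in\mathcal P:\ \theta\in\Theta_I(P)}P(\text{reject})\le\alpha .$$

*The same bound holds along any sequence in $\mathcal P$ with $\sqrt n\operatorname{dist}(0,N_n)\to0$. If $\sqrt n\operatorname{dist}(0,N_n)\to\infty$, the rejection probability tends to one.*

*Proof.* See Appendix D.

**Remark 4.1.** Finding $\tau_n$ requires a search over the unit sphere. Any lower bound on $\tau_n$ preserves Theorem 2, and the bound zero gives the basic test.

For a bounded function $s(W)$ with mean zero under $P$, define $dP_{n,s}=(1+s/\sqrt n)\,dP$. Let $\Phi$ be the standard normal distribution function and $z_{1-\alpha}$ its quantile.

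**Theorem 3** (local optimality).

*(i) If the local limit is a half-space $\{x:e'x\le-\Delta\}$ with $\|e\|=1$, the rejection probability tends to $\Phi(\Delta-z_{1-\alpha})$.*

*(ii) Let $(P,\theta)\in\mathcal P$, and suppose $0\in\partial N$ has a unique outer unit normal $u_0$. Then (i) applies to $P_{n,s}$ with*
$$\Delta=-\mathbb E[f(u_0)s]/\sigma,\qquad\sigma^2=\mathbb Ef(u_0)^2 .$$
*If $\Delta>0$, no test that has asymptotic level $\alpha$ along all null sequences of this form has greater limiting power.*

*Proof.* See Appendix E.

In particular, the limiting null rejection probability at a smooth boundary point is exactly $\alpha$.

## 5 Extension to more general data

The proofs use only that $K$ is a random compact convex set satisfying Assumption 1 and is a singleton when $S=1$. The results therefore cover interval data and arbitrary missingness patterns, monotone or not. One lets $S=1$ mark the fully observed units and lets $K_i$ be the convex hull of the moment vectors compatible with what is recorded.

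The sets may also depend on $n$. If we replace $\mathcal Z_2$ by a finite grid that changes the $K_i$ by $o(n^{-1/2})$ uniformly, local limits are unaffected. Theorems 1–3 then hold with the count (2), so no randomization is needed. The grid can be arbitrarily fine.

Discrete data need more care.

**Proposition 2** (failure for lattice data). *Let $d\ge2$. There are a continuous moment function on compact supports and a sequence of null distributions, satisfying Assumption 1(i) and $\mathbb E[S\phi\phi']=I/2$, along which*

$$J_n\rightsquigarrow\chi^2_d\qquad\text{and}\qquad P_n(R_n=1)\to1 .$$

*Proof.* See Appendix F.

For $d=5$, the nominal 5% test then rejects about 57% of the time. A remedy is to add independent noise, uniform on $[-\delta,\delta]^d$, to the complete-case moment vectors. This leaves $N$ unchanged. If $p$ is bounded away from zero, some cube of side $\delta$ carries complete-case probability bounded away from zero, and the perturbed moments have a density bounded below on that cube. Theorem 2 therefore applies for every fixed $\delta>0$.

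## 6 Comparison with the bootstrap

The difference between the tests can be computed in closed form under light attrition. Let $\varepsilon_n$ be the bandwidth of Franguridi and Moon (2025), and take $n^{-1/2}\ll1-p\ll\varepsilon_n$. Let the complete-case moments have mean $-\Delta e/\sqrt n$ and variance $I$. Let the dropouts' expected set be a fixed ball with outer normal $e$ at the origin. Theorem 3(i) applies to this design.

Since $\sup_{\mathbb B}|\psi_{\hat N}|=o_p(\varepsilon_n)$, their estimated argmin set is all of $\mathbb B$ with probability tending to one. The dropouts contribute vanishing variance, so the bootstrap reproduces the complete-data critical value. Its limiting power is therefore $\Phi\big(\Delta-(\chi^2_{d,1-\alpha})^{1/2}\big)$. For $\alpha=0.05$ and $\Delta=2.5$, the two formulas give:

| | $d=2$ | $d=5$ | $d=10$ |
|---|---|---|---|
| Test of Section 4 | 0.80 | 0.80 | 0.80 |
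| Bootstrap | 0.52 | 0.20 | 0.04 |

These are limits for one design. We have not studied finite-sample performance.

## 7 Conclusion

Missing values can be treated as parameters in a J test, even when there are of order $n$ of them. Each is charged according to how freely its imputation moves. This gives a uniformly valid test that is efficient at smooth boundary points.

Two questions remain open. One is whether components of $\theta$ can be profiled out in the same way, given that profiling can destroy convexity. The other is whether Assumption 1(ii) is needed when the sets $K_i$ have a bounded number of vertices, a case that Proposition 2 does not cover.

# Appendices

## A Proof of Proposition 1

(i) For $v_i\in K_i$, define

$$Q_v(\lambda)=\lambda'\Big(M_n+n^{-1/2}\sum_{S_i=0}v_i\Big)+\tfrac12\lambda'\Big(\Omega_n+n^{-1}\sum_{S_i=0}v_iv_i'\Big)\lambda .$$

On $[-1,\infty)$, the function $\rho(t)=t+t^2/2$ is increasing. Hence $Q_v\le F_n$ on $\{b\|\lambda\|<\sqrt n\}$, with equality at $(\hat v,\hat\lambda)$. By (1), $\hat\lambda$ minimizes $Q_{\hat v}$. Thus $\min Q_v\le F_n(\hat\lambda)=\min Q_{\hat v}$ for every $v$. Evaluating these quadratic minima gives (i).

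(ii) Replacing $M_n$ by $M_n-z$ changes the minimizer to $\nabla F_n^*(z)$, where $F_n^*$ is the convex conjugate. This map is Lipschitz by strong convexity, so it is differentiable almost everywhere. Where it exists, $H=\nabla^2F_n^*(0)$ is symmetric and positive semidefinite.

The bound $F_n\ge Q_{\hat v}$ near $\hat\lambda$ gives, for small $z$,

$$F_n^*(z)\le F_n^*(0)+\hat\lambda'z+\tfrac12z'\hat\Sigma^{-1}z .$$

So $H\preceq\hat\Sigma^{-1}$. Also $F_n(t\hat\lambda)=Q_{\hat v}(t\hat\lambda)$ for $t$ near 1. If $J_n>0$, restricting the supremum in $F_n^*$ to these points gives $H\succeq\hat\lambda\hat\lambda'/J_n$. The two matrix bounds prove (ii).

(iii) There are finitely many possible tuples of maximizing faces. Fix one, and consider the values of $M_n$ at which it occurs. Let the columns of $B$ be a basis of $\mathcal V^\perp$, which contains $\hat\lambda$. The vectors $B'\hat v_i$ and the matrix $B'\hat\Sigma B$ depend only on the faces. By (1),

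$$\hat\lambda=-B(B'\hat\Sigma B)^{-1}B'\Big(M_n+n^{-1/2}\sum_{S_i=0}\hat v_i\Big),$$

which is affine in $M_n$. Lipschitz maps that agree on a set have the same derivative almost everywhere on it. Hence $H=B(B'\hat\Sigma B)^{-1}B'$, read as zero if $\mathcal V=\mathbb R^d$. ∎

In Example 1, general position and $\hat\lambda\ne0$ imply that $j\le d-1$ dropouts have $\hat\lambda'A_i=0$, and that their instruments are linearly independent. Equation (1) expresses $M_n$ as a smooth function of $d-j$ coordinates of $\hat\lambda$ and these $j$ outcomes. If one of the outcomes is 0 or 1, then $M_n$ lies in a finite union of smooth images of $\mathbb R^{d-1}$, which is a null set.

## B Proof of Theorem 1

The construction is equivariant under invertible linear maps of the moments, apart from conventions that play no role below. We may therefore take $\Sigma=I$, after changing $b$ and $c$. Place all samples on one probability space, and set

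$$\nu_n=\mathbb E_{P_n}\xi,\qquad G_n=-n^{-1/2}\sum_i(\xi_i-\nu_n),\qquad C_n=\sqrt n\hat N+G_n .$$

Then $G_n\rightsquigarrow G$. The first lemma says that $\hat N$ is locally a translate of $N_n$. It is a set-valued form of the observation of Stoye (2009) that a short interval with ordered endpoint estimates has a superefficiently estimated length.

**Lemma 1.** *Almost surely, $C_n\to C$, $n^{-1}\sum_i\xi_i\xi_i'\to I$, and eventually $\Omega_n\succeq c_0I$, where $c_0=c^3/2$.*

*Proof.* The last two claims follow from Hoeffding's inequality and the Borel–Cantelli lemma.

For a unit vector $u$, the gap $g_i(u)=f_i(u)-u'\xi_i$ lies in $[0,2b]$, and it is $2b$-Lipschitz in $u$. The functions $a_n=\sqrt n\,\mathbb Eg_i$ and $\hat a_n=n^{-1/2}\sum_ig_i$ are the support functions of $D_n=\sqrt n(N_n-\nu_n)$ and $\hat D_n=C_n-\sqrt n\nu_n$. Nonnegativity of the gap gives $\operatorname{Var}\hat a_n(u)\le2b\,a_n(u)/\sqrt n$.

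Apply Bernstein's inequality on a $1/n$-net of the sphere. Outside an event of probability $O(n^{-2})$, we obtain

$$|\hat a_n-a_n|\le\epsilon_n(1+a_n)\ \text{ on the sphere},\qquad\epsilon_n=O(n^{-1/4}\sqrt{\log n}).$$

Hence, almost surely for large $n$,

$$(1-\epsilon_n)D_n\subset\hat D_n+\epsilon_n\mathbb B,\qquad\hat D_n\subset(1+\epsilon_n)D_n+\epsilon_n\mathbb B .$$

Since $\sqrt n\nu_n$ is bounded, $C_n$ and $\sqrt nN_n$ have the same limit. ∎

For $y\in\mathbb R^d$, let $\lambda_n(y)$, $J_n(y)$, $v_i(y)$, $\Sigma_n(y)$, $H_n(y)$ and $\tau_n(y)$ be computed with $M_n+G_n-y$ in place of $M_n$. For complete cases, $v_i(y)=\phi_i$. Let $p_{nk}(y)$ be the probability, given the data, that the resulting degrees of freedom equal $k$. The observed sample corresponds to $y=G_n$.

Put $\lambda(y)=y-\Pi(y)$, and define $p_k$ almost everywhere by

$$\sum_kp_k(y)s^k=\det\{I+(s-1)D\lambda(y)\}.$$

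**Lemma 2.** *On the event of Lemma 1, $\lambda_n\to\lambda$ and $J_n\to\operatorname{dist}(\cdot,C)^2$ locally uniformly. Moreover, $\int gp_{nk}\to\int gp_k$ for every bounded measurable $g$ with compact support.*

*Proof.* **Step 1: the objective.** The vector $\lambda_n(y)$ minimizes $\Psi_n(u)-y'u$, where $\Psi_n(u)=F_n(u)+G_n'u$. For $b\|u\|<\sqrt n$,

$$\Psi_n(u)=\psi_{C_n}(u)+\frac1{2n}\sum_{i=1}^nf_i(u)^2 .$$

For any $v_i\in K_i$, put $x=G_n+n^{-1/2}\sum_iv_i$. Since $0\le f_i(u)-u'v_i\le2b\|u\|$,

$$\frac1n\sum_i\{f_i(u)-u'v_i\}^2\le\frac{2b\|u\|}{\sqrt n}\{\psi_{C_n}(u)-u'x\}. \tag{5}$$

Take $v_i=\xi_i$, so that $x=\sqrt n\nu_n$ is bounded. It follows that $n^{-1}\sum_if_i(u_n)^2\to\|u\|^2$ whenever $u_n\to u$ and $\psi_{C_n}(u_n)$ is bounded above.

Conjugation preserves epi-convergence of proper closed convex functions (Rockafellar and Wets, 1998, Theorem 11.34). Thus $\psi_{C_n}$ epi-converges to $\psi_C$. By the preceding paragraph, $\Psi_n$ epi-converges to $\Psi=\psi_C+\|\cdot\|^2/2$. Hence $\Psi_n^*$ epi-converges to $\Psi^*=\operatorname{dist}(\cdot,C)^2/2$.

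These conjugates are finite, convex and differentiable. They and their gradients therefore converge locally uniformly (Rockafellar and Wets, 1998, Theorem 7.17; Rockafellar, 1970, Theorem 25.7). This proves the claims about $J_n=2\Psi_n^*$ and $\lambda_n=\nabla\Psi_n^*$.

**Step 2: directions in which the variance is identified.** Let $L$ be the span of $\{u:\psi_C(u)<\infty\}$. It contains every $\lambda(y)$. Let $\mathsf P$ be the orthogonal projector onto $L$, and put $\mathsf Q=I-\mathsf P$. For $y$ in a bounded set and large $n$, equation (1) gives

$$x_n(y):=G_n+n^{-1/2}\sum_iv_i(y)=y-\Sigma_n(y)\lambda_n(y), \tag{6}$$

which is bounded. If $\psi_C(u)<\infty$, choose $u_n\to u$ with $\psi_{C_n}(u_n)\to\psi_C(u)$. Applying (5) to both $v_i(y)$ and $\xi_i$ shows that $n^{-1}\sum_i\{u'(v_i(y)-\xi_i)\}^2\to0$. This extends to all $u\in L$ by linearity. Therefore

$$\mathsf P\Sigma_n(y)\mathsf P\to\mathsf P\quad\text{locally uniformly}. \tag{7}$$

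**Step 3: the remaining directions.** For smooth compactly supported $g\ge0$, integration by parts gives

$$\int g\operatorname{tr}(\mathsf QH_n\mathsf Q)=-\int(\nabla g)'\mathsf Q\lambda_n\to0 .$$

Since $0\preceq H_n\preceq I/c_0$, we have $\|H_n\mathsf Q\|_F^2\le\operatorname{tr}(\mathsf QH_n\mathsf Q)/c_0$. Consequently,

$$H_n\mathsf Q\to0\quad\text{locally in Lebesgue measure}. \tag{8}$$

**Step 4: the degrees of freedom.** By Proposition 1, for large $n$ and almost every $y$ in a given bounded set,

$$\sum_kp_{nk}(y)s^k=\det\{I+(s-1)H_n(y)\Sigma_n(y)\}.$$

All the matrices are bounded, and $\det(I+t\mathsf PH_n\mathsf P\Sigma_n)=\det(I+tH_n\mathsf P\Sigma_n\mathsf P)$. By (7) and (8), the right side therefore differs from $\det\{I+(s-1)H_n\}$ by a term that tends to zero in $L^1_{\rm loc}$.

The latter determinant is the Jacobian of $y\mapsto y+(s-1)\lambda_n(y)$. Jacobians of uniformly Lipschitz, locally uniformly convergent maps converge weakly (Evans, 2010, Section 8.2.4). So $\sum_ks^k\int gp_{nk}\to\sum_ks^k\int gp_k$ for every $s$. Comparing coefficients finishes the proof. ∎

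Lemma 2 describes the degrees of freedom only on average over $y$. The complete cases supply this averaging, because they move $\hat N$ without changing its shape. We use splitting and integration by parts, as in Bally and Caramellino (2016), with the added requirement that $\Omega_n$ stay fixed.

**Lemma 3.** *There are $\kappa<\infty$ and $e_n\to0$, depending only on $(b,c,d)$, such that for all $z$ and all Borel $\Gamma$ with values in $[0,1]$,*

$$|\mathbb E\Gamma(M_n+z,\Omega_n,\mathcal D_n)-\mathbb E\Gamma(M_n,\Omega_n,\mathcal D_n)|\le\kappa\|z\|+e_n .$$

*Proof.* Fix $1<t_+<t_-<(1+c)^2$ and put $a=(t_+^{-1/2}-t_-^{-1/2})/2$. Choose $\omega>0$ so that the intervals $[t_\pm-\omega,t_\pm+\omega]$ lie in $[1,(1+c)^2]$, and so that $|t^{-1/2}-t_\pm^{-1/2}|\le ac/(4b^2)$ on them. The density $h(t)=\omega^{-1}\cos^2\{\pi t/(2\omega)\}$ on $[-\omega,\omega]$ has finite Fisher information $\mathcal I$.

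By Assumption 1(ii), we can generate the sample so that each unit is independently *marked* with a fixed probability $c_1>0$. A marked unit is complete and has $\phi_i=\sqrt{T_i}\,V_i$. Here $V_i$ is a copy of $V$, $\eta_i$ is a fair sign, $T_i-t_{\eta_i}$ has density $h$, and these three variables are independent. Note that $\|V_i\|\le b$. Label the marked units $1,\dots,m$.

Let $B_0$ be the $m\times d$ matrix with rows $\eta_iV_i'/\sqrt n$. Obtain $B$ by projecting its columns onto

$$\Big\{t\in\mathbb R^m:\sum_it_iV_iV_i'=0\Big\}.$$

This subspace has codimension at most $d^2$ and does not depend on the signs. Hence $\|B\|_F\le b$ and $\mathbb E\|B-B_0\|_F^2\le b^2d^2/n$.

The matrix $\partial M_n/\partial T'$ has columns $V_i/(2\sqrt{nT_i})$ and norm at most $b/2$. So, uniformly over the box of possible values of $T$,

$$\Lambda(T):=\frac{\partial M_n}{\partial T'}B=\frac1{2n}\sum_{i\le m}\eta_iT_i^{-1/2}V_iV_i'+O_p(n^{-1/2}).$$

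At the center of the box, the right side is $(c_1a/2)\mathbb EVV'+o_p(1)$. Elsewhere its first term changes by at most $(m/n)\,ac/8$. Therefore, with probability at least $1-e_n$, the smallest singular value of $\Lambda$ is at least $c_1ac/4$ throughout the box.

Condition on all variables other than the $T_i-t_{\eta_i}$, and suppose this event holds. Along the vector field $\zeta(T)=B\Lambda(T)^{-1}z$, the derivative of $M_n$ is $z$ and that of $\Omega_n$ is zero. The derivative of column $k$ of $\Lambda$ along column $j$ of $B$ is

$$-\frac1{4\sqrt n}\sum_iT_i^{-3/2}V_iB_{ij}B_{ik},$$

which has norm at most $b^3/\sqrt n$. Hence $|\operatorname{div}\zeta|$ is at most a constant times $\|z\|$.

Let $\mathsf s$ be the gradient of the log density of $T$. Its coordinates are independent and centered, so $\mathbb E\|B'\mathsf s\|^2\le\mathcal Ib^2$. The density vanishes on the boundary of the box. For smooth $\Gamma$, conditional integration by parts thus gives

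$$|\mathbb E[z'\nabla_M\Gamma]|=|\mathbb E[\Gamma\,(\operatorname{div}\zeta+\mathsf s'\zeta)]|\le\kappa\|z\| .$$

Apply this to $\Gamma(\cdot+tz,\cdot,\cdot)$ and integrate over $t\in[0,1]$. This bounds the total variation distance between the two conditional laws by $\kappa\|z\|$. ∎

**Lemma 4.** *Let $\pi_n(y)=\Gamma_n(M_n+G_n-y,\Omega_n,\mathcal D_n)$ and a nonrandom measurable function $\pi$ take values in $[0,1]$. Suppose that almost surely $\limsup\int g\pi_n\le\int g\pi$ for all continuous compactly supported $g\ge0$. Then $\limsup\mathbb E\pi_n(G_n)\le\mathbb E\pi(G)$.*

*Proof.* Let $k_\delta$ be a smooth density supported in $\delta\mathbb B$. Lemma 3 gives

$$\mathbb E\pi_n(G_n)\le\mathbb E(k_\delta*\pi_n)(G_n)+\kappa\delta+e_n .$$

The functions $k_\delta*\pi_n$ are uniformly Lipschitz. The hypothesis therefore implies that $(k_\delta*\pi_n-k_\delta*\pi)_+\to0$ locally uniformly, almost surely. Since $G_n\rightsquigarrow G$, the limit superior is at most $\mathbb E(k_\delta*\pi)(G)+\kappa\delta$. Let $\delta\downarrow0$, using that $G$ has a density. ∎

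To prove the theorem, take $\pi_n=\chi(J_n)p_{nk}$ with $\chi$ continuous and $[0,1]$-valued. By Lemma 2, Lemma 4 applies to both $\pi_n$ and $1-\pi_n$. Hence $\mathbb E[\chi(J_n)1\{R_n=k\}]\to\mathbb E[\chi(J)p_k(G)]$. ∎

## C Proof of Corollary 1

We use the local Steiner formula (Schneider, 2014, Section 4.2), which extends to unbounded convex sets by localization. There are measures $\mu_1,\dots,\mu_d$ on the pairs $(x,u)$, with $x\in\partial C$ and $u$ an outer unit normal at $x$, such that for $g\ge0$,

$$\int_{C^c}g=\sum_{k=1}^d\iint_0^\infty g(x+tu)\,t^{k-1}\,dt\,d\mu_k .$$

If $C$ has interior points, the first marginal of $\mu_1$ is the surface measure $\mathcal H^{d-1}$ on $\partial C$.

For $s>0$, the map $y\mapsto y+(s-1)\lambda(y)$ is a bi-Lipschitz bijection of $C^c$ that multiplies $t$ by $s$. Its Jacobian is $\sum_kp_ks^k$. Changing variables and comparing powers of $s$ shows that $p_0=0$ almost everywhere on $C^c$, and that

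$$\int_{C^c}gp_k=\iint_0^\infty g(x+tu)\,t^{k-1}\,dt\,d\mu_k,\qquad k\ge1. \tag{9}$$

On $C$ we have $J=R=0$ almost everywhere. By (9), given $R=k\ge1$ and $(x,u)$, the variable $t=\sqrt J$ has density proportional to

$$t^{k-1}e^{-t^2/2}e^{-t\,x'u}. \tag{10}$$

If $0\in C$, then $x'u\ge0$. The last factor is then nonincreasing, which gives stochastic dominance by $\chi^2_k$. If $C$ is a cone, then $x'u=0$ and the law is exactly $\chi_k^2$. Finally, for a fixed $N\ni0$, the sets $\sqrt nN$ increase and converge to a closed cone. ∎

## D Proof of Theorem 2

For the size bounds, it suffices to consider a subsequence with a local limit $C\ni0$. We keep the notation of Appendix B. For $y=x+tu\notin C$, let $\tau(y)$ be the supremum of all $r\ge0$ with $x-ru+r\mathbb B\subset C$. Where $\tau>0$, the normal at $x$ is unique, so we may also write $\tau(x)$.

**Step 1: passage to the limit.** Fix $y\notin C$, and suppose $\tau_n(y)\ge r$ along a subsequence. The left side of (4), evaluated at $w$, is $\psi_{C_n}(w)-w'x_n(y)$. If $\psi_C(w)<\infty$, choose $w_n\to w$ with $\psi_{C_n}(w_n)\to\psi_C(w)$. By (6) and (7), the limit of (4) is

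$$\psi_C(w)-w'x\ge r(\|w\|-w'u).$$

This says that $x-ru+r\mathbb B\subset C$. Hence $\limsup\tau_n(y)\le\tau(y)$.

The functions $q_k$ are continuous, nonincreasing and bounded away from zero. Therefore, for every $y$ and $k\ge1$,

$$\limsup1\{J_n(y)>q_k(\tau_n(y))\}\le\iota_k(y):=1\{y\notin C,\ \operatorname{dist}(y,C)^2\ge q_k(\tau(y))\}.$$

Let $\pi_n(y)$ be the rejection probability given the data at $y$, and put $\pi=\sum_{k\ge1}\iota_kp_k$. Dominated convergence and Lemma 2 verify the hypothesis of Lemma 4. So $\limsup P_n(\text{reject})\le\mathbb E\pi(G)$.

**Step 2: the Gaussian bound.** Let $\gamma$ be the density of $G$. By (9) and (10),

$$\mathbb E\pi(G)\le\alpha\Pr(G\notin C)+\alpha\int_{\{\tau>0\}}\beta(\tau(x))\int_0^\infty\gamma(x+tu)\,dt\,d\mathcal H^{d-1}(x).$$

Since $x'u\ge0$, we have $\gamma(x+tu)\le\gamma(x)e^{-t^2/2}\le\gamma(x-tu)$ for $t\ge0$. By the definition of $\beta$, the double integral is at most

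$$\int_0^\infty\int_{\{\tau>s\}}(1-s/\tau(x))^{d-1}\gamma(x-su)\,d\mathcal H^{d-1}(x)\,ds. \tag{11}$$

Suppose $\tau(x),\tau(\tilde x)\ge r>s$. Then $x$ and $\tilde x$ are nearest boundary points to $z=x-ru$ and $\tilde z=\tilde x-r\tilde u$, respectively, so $(z-\tilde z)'(x-\tilde x)\ge0$. Since $x-su=(1-s/r)x+(s/r)z$,

$$\|(x-su)-(\tilde x-s\tilde u)\|\ge(1-s/r)\|x-\tilde x\| .$$

Thus $x\mapsto x-su$ maps $\{\tau>s\}$ injectively into the level set $\{z\in C:\operatorname{dist}(z,\partial C)=s\}$. On $\{\tau\ge r\}$ it multiplies $\mathcal H^{d-1}$ by at least $(1-s/r)^{d-1}$. Approximating $\tau$ from below by step functions bounds the inner integral in (11) by the integral of $\gamma$ over that level set. By the coarea formula, (11) is at most $\Pr(G\in C)$. Hence $\mathbb E\pi(G)\le\alpha$.

**Step 3: consistency.** Choose unit vectors $u_n$ with $\psi_{N_n}(u_n)=-\operatorname{dist}(0,N_n)$. With probability tending to one,

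$$J_n\ge-2F_n(u_n)\ge-2\sqrt n\,\psi_{\hat N}(u_n)-b^2=2\sqrt n\operatorname{dist}(0,N_n)+O_p(1).$$

The critical value is at most $\chi^2_{d,1-\alpha}$. ∎

## E Proof of Theorem 3

(i) Off $C$ we have $p_1=1$, and $q_1(\infty)=z_{1-\alpha}^2$. By Lemmas 2 and 4, it suffices to show that $\tau_n\to\infty$ in Lebesgue measure on each closed ball $O\subset C^c$, on the event of Lemma 1. We use a contact set argument of Alexandrov–Bakelman–Pucci type (see Caffarelli and Cabré, 1995).

Fix $t>0$ and write $e_n(y)=\lambda_n(y)/\|\lambda_n(y)\|$. This converges to $e$ uniformly on $O$. Let $E_n$ be the set of $y\in O$ at which

$$\Psi_n(w)-\Psi_n(\lambda_n(y))-y'(w-\lambda_n(y))\ge t\{\|w\|-e_n(y)'w\}\quad\text{for all }w. \tag{12}$$

**Step 1: $E_n$ fills $O$.** Let $O'$ be a smaller concentric ball. For $y\in O'$, let $\bar w$ minimize

$$\Psi_n(w)-t\|w\|-(y-te)'w .$$

These functions are uniformly coercive, since $\Psi_n$ is uniformly strongly convex and its minimizer and minimum converge. Along any $y_n\to y$ they epi-converge to $\Psi(w)-y'w$, because $\Psi$ is finite only on the ray through $e$. So $\bar w\to\lambda(y)$ uniformly over $O'$.

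For large $n$, the point $\tilde y=y-te+t\bar w/\|\bar w\|$ therefore lies in $O$. Minimality of $\bar w$ gives

$$\Psi_n(w)-\Psi_n(\bar w)-\tilde y'(w-\bar w)\ge t\{\|w\|-w'\bar w/\|\bar w\|\}\ge0 .$$

Hence $\bar w=\lambda_n(\tilde y)$ and $\tilde y\in E_n$. It follows that the image of $E_n$ under $y\mapsto y-te_n(y)$ contains $O'-te$.

This map has derivative $I-t(I-e_ne_n')H_n/\|\lambda_n\|$, which is bounded. By (8), with $\mathsf Q=I-ee'$, it tends to $I$ in measure. The area formula gives $\operatorname{vol}(O')\le\operatorname{vol}(E_n)+o(1)$. Letting $O'$ increase to $O$ yields $\operatorname{vol}(O\setminus E_n)\to0$.

**Step 2: $\tau_n$ is large on $E_n$.** Drop the argument $y$, and take $w=\|\lambda_n\|u$ with $\|u\|=1$. By (6), the left side of (12) equals

$$n^{-1/2}\sum_i\Big(1+\frac{f_i(\lambda_n)}{\sqrt n}\Big)\{f_i(w)-w'v_i\}+\frac1{2n}\sum_i\{f_i(w)-f_i(\lambda_n)\}^2 .$$

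The weights in the first sum are at most 2. The second term is at most $b^2\|\lambda_n\|^2(1-e_n'u)$. So on $E_n$,

$$n^{-1/2}\sum_i\{f_i(u)-u'v_i\}\ge\tfrac12(t-b^2\|\lambda_n\|)(1-e_n'u).$$

By the arithmetic–geometric mean inequality, the expression in braces on the right of (4) is at most

$$\frac{(u-e_n)'\Sigma_n(u-e_n)}{2\sqrt{e_n'\Sigma_ne_n}}\le\frac{b^2}{\sqrt{c_0}}(1-e_n'u).$$

Thus $\tau_n\ge\sqrt{c_0}\,(t-b^2\|\lambda_n\|)/(2b^2)$ on $E_n$. Since $\lambda_n$ is bounded on $O$ and $t$ is arbitrary, (i) follows.

(ii) For large $n$, $P_{n,s}$ satisfies Assumption 1 with $c/2$ in place of $c$. Also,

$$\sqrt n\,\psi_{N_n}(u)=\sqrt n\,\psi_N(u)+\mathbb E[f(u)s].$$

The function $\psi_N$ is nonnegative and vanishes exactly on the ray through $u_0$. Taking epi-limits shows that $\sqrt nN_n\to\{x:u_0'x\le-\sigma\Delta\}$.

Let $\xi$ be a selection with mean zero under $P$. Its mean under $P_{n,s}$ is $O(n^{-1/2})$. The gap $f(u_0)-u_0'\xi$ is nonnegative with mean zero, so it vanishes and $u_0'\Sigma u_0=\sigma^2$. Hence (i) applies with $e=\Sigma^{1/2}u_0/\sigma$.

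For $\epsilon>0$, put $s_0=s+(\Delta+\epsilon)f(u_0)/\sigma$. Its limiting half-space contains zero in its interior, so $P_{n,s_0}$ satisfies the null for large $n$. Under $P_{n,s_0}$, the log likelihood ratio of the two samples is asymptotically normal with variance $(\Delta+\epsilon)^2$ and mean $-(\Delta+\epsilon)^2/2$. The Neyman–Pearson lemma bounds limiting power by $\Phi(\Delta+\epsilon-z_{1-\alpha})$. Let $\epsilon\downarrow0$. ∎

## F Proof of Proposition 2

Let $p=1/2$, and let the complete-case moments be uniform on $\{-1,1\}^d$. First give every dropout the set $n^{-1}\mathbb B$. There are finitely many samples of size $n$, and hence finitely many minimizers $\hat\lambda$ among samples with $\Omega_n\succ0$. Let $\mathcal U_n$ consist of the directions of the nonzero minimizers, together with the signed coordinate vectors. Define the polytope

$$K^{(n)}=\{x:u'x\le1/n\ \text{ for all }u\in\mathcal U_n\}.$$

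For each $u\in\mathcal U_n$, the point $u/n$ satisfies all other constraints strictly. So $u$ exposes a facet, and the support function there equals $1/n$.

Now give every dropout the set $K^{(n)}\supset n^{-1}\mathbb B$. This weakly increases $F_n$ and leaves its value at the old minimizer unchanged. The minimizer therefore stays the same. If it is nonzero and there is a dropout, then $\dim\mathcal V=d-1$.

We have $0\in N_n=K^{(n)}/2$ and $\sqrt nN_n\to\{0\}$. Lemma 1 and Step 1 of Lemma 2 use Assumption 1(ii) only through the lower bound on $\mathbb E[S\phi\phi']$. They give $J_n\rightsquigarrow\chi^2_d$ and $\hat\lambda=O_p(1)$. Hence $P_n(R_n=1)\to1$.

It remains to realize these sets with one moment function. Take $\mathcal Z_1=\{0,2\}\cup\{1/n:n\ge1\}$ and $\mathcal Z_2=[-1,1]^d$. Let $\phi(2,z_2)=z_2$ and $\phi(0,z_2)=0$, and let $\phi(1/n,z_2)$ be the projection of $z_2$ onto $K^{(n)}$. This function is continuous, because $K^{(n)}\subset[-1/n,1/n]^d$. Under $P_n$, give complete cases $Z_1=2$ and dropouts $Z_1=1/n$. ∎
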